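# Ranking Vectors Clustering: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the $k$-centroids ranking vectors clustering problem (KRC), in which $n$ permutations are grouped around $k$ centroids that must also be permutations. Fattahi, Eshragh, Aslani, and Rabiee (2025) proved that KRC is NP-hard by combining the hardness of hypercube clustering with a formula for the optimal centroid. We give a short reduction from Vertex Cover that needs neither ingredient. The observations encode the empty set, the vertices, and the edges of a graph, and the budget is so tight that every centroid must be an observation. The proof shows that hardness persists when the observations are distinct and each lies within two adjacent swaps of the identity ranking. Its only external input is the NP-completeness of Vertex Cover on general graphs.

## 1. Introduction

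We consider the computational complexity of clustering preference data. A *ranking vector* lists the ranks $1,\dots,m$ that one individual gives to $m$ options. Given $n$ such vectors, KRC asks for $k$ clusters, each represented by a ranking vector, with the smallest total squared Euclidean distance from observations to representatives. Fattahi et al. (2025) proposed this model for online review platforms and group decision making. Their Theorem 1, which motivates their approximation algorithm, states that KRC is NP-hard.

The obstacle in a hardness proof is that a centroid can be any of $m!$ rankings, most of which mean nothing in the problem being encoded. Fattahi et al. deal with this by determining the optimal centroid of an arbitrary cluster. We deal with it by counting. Among $n$ distinct observations, at least $n-k$ are not centroids, and each of these costs at least $2$. A budget of $2(n-k)$ therefore leaves no room for a centroid outside the data.

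### 1.1. Motivating Example

Take the graph with vertices $1,2,3,4$ and edges $\{1,2\}$ and $\{2,3\}$. Give each vertex its own pair of coordinates, and encode a set of vertices by swapping their pairs. The empty set, the vertices, and the edges yield $n=7$ observations.

| Set | Ranking vector | Assigned centroid | Cost |
|---|---|---|---|
| $\varnothing$ | $[1\ 2\ 3\ 4\ 5\ 6\ 7\ 8]$ | $\varnothing$ | 0 |
| $\{1\}$ | $[2\ 1\ 3\ 4\ 5\ 6\ 7\ 8]$ | $\varnothing$ | 2 |
| $\{3\}$ | $[1\ 2\ 3\ 4\ 6\ 5\ 7\ 8]$ | $\varnothing$ | 2 |
| $\{4\}$ | $[1\ 2\ 3\ 4\ 5\ 6\ 8\ 7]$ | $\varnothing$ | 2 |
| $\{2\}$ | $[1\ 2\ 4\ 3\ 5\ 6\ 7\ 8]$ | $\{2\}$ | 0 |
| $\{1,2\}$ | $[2\ 1\ 4\ 3\ 5\ 6\ 7\ 8]$ | $\{2\}$ | 2 |
| $\{2,3\}$ | $[1\ 2\ 4\ 3\ 6\ 5\ 7\ 8]$ | $\{2\}$ | 2 |

This solution has $k=2$ and costs $10=2(n-k)$. The empty set serves the vertices outside the vertex cover $\{2\}$, and the cover serves the edges. The isolated vertex $4$ matters for the converse: within this budget, the centroid that serves it cannot serve an edge.

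### 1.2. Summary of Main Results

(i) We prove that KRC is NP-hard by one direct reduction from Vertex Cover (Theorem 1). The argument uses no intermediate clustering problem and never computes an optimal centroid.

(ii) The same proof gives hardness for distinct observations that are each within two adjacent swaps of the identity. It also carries over to other distances and to hypercube clustering (Remark 1).

(iii) For completeness, we include a short classical proof of the centroid formula (Theorem 2). It is not used in (i) or (ii), and we claim no novelty for it.

Section 2 discusses earlier work and the origin of each ingredient. Section 3 formulates the problem and states the hardness theorem, Section 4 treats a single cluster, and Section 5 concludes. Appendix A contains the proofs.

**Notation.** Bold letters denote row vectors, $\|\cdot\|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the inner product. The symmetric difference of two sets is $A\triangle B$. Graphs are simple, and an edge is a set of two vertices.

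## 2. Literature Review

### 2.1. Theory and Reductions

Fattahi et al. (2025) reduce from the hypercube clustering problem (HCP), the analogue of KRC for binary vectors under Hamming distance. They encode each bit by the order of two consecutive ranks, and we use the same encoding. To show that optimal centroids can be decoded, they apply their centroid formula, which they prove by dynamic programming and induction. The hardness itself is imported from Baldi (2012), whose argument rests on the hardness of a planar location problem (Megiddo and Supowit 1984). One could instead import it from Feige (2014), who treats HCP with two clusters by a reduction from Max-Cut that uses Hadamard codes. Our proof replaces the whole chain, including the imported theorem.

The closest construction we know is that of Bai et al. (2026, Theorem 1), for $k$-center clustering of permutations under the Ulam metric. They encode each edge of a triangle-free graph by swapping the pairs of its endpoints, and they show that each cluster of radius one is a star. Earlier, Awasthi et al. (2015) encoded the edges of triangle-free graphs by indicator vectors to prove hardness for Euclidean $k$-means.

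The argument of Bai et al. bounds the largest distance and does not transfer directly to a sum, where singleton clusters are free. For example, four disjoint edges can be put into three KRC clusters at an average cost of $2$ per edge, although three vertices cannot cover them. We add the vertices and the empty set to the data, which makes the counting bound attainable. This also removes the need for triangle-freeness and for any analysis of cluster shapes.

The remaining ingredients have precedents as well. The threshold $n-k$ is the classical link between dominating sets and median problems on graphs (Kariv and Hakimi 1979). Fattahi et al. (2025, Section 4.2.1) use the counting bound with $n=2k$ for another purpose, namely comparing KRC with $k$-means. Our empty set and isolated vertex act as the hub and pendant vertex in the standard reduction from set cover to bipartite domination (see, e.g., Chlebík and Chlebíková 2008). Our contribution is to combine these devices into a direct proof for KRC.

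### 2.2. Rank Aggregation

With one cluster, KRC is solved by ordering the options by mean rank. This is the Borda–Kendall method, whose least-squares property is classical (see Cook and Seiford 1982). With several clusters and Kendall's tau distance, the corresponding problem is called $k$-Kemeny. Faliszewski et al. (2025) prove it hard on structured preference domains by applying the pair encoding to Feige's theorem.

## 3. KRC: Mathematical Formulation and Complexity Analysis

We use the model of Fattahi et al. (2025), in which $n$, $m$, and $k$ are all part of the input.

**Definition 1 (Ranking Vector).** A *ranking vector* of length $m$ contains each of $1,\dots,m$ exactly once. We write $\mathcal X_m$ for the set of these vectors.

**Definition 2 (KRC).** An instance consists of observations $\mathcal S=\{\mathbf x_1,\dots,\mathbf x_n\}$ from $\mathcal X_m$, possibly with repetitions, and a positive integer $k\le n$. A *solution* is a partition of $\mathcal S$ into clusters $\mathcal S_1,\dots,\mathcal S_k$ together with centroids $\mathbf y_1,\dots,\mathbf y_k\in\mathcal X_m$. Its *cost* is

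$$
\sum_{\ell=1}^{k}\ \sum_{\mathbf x\in\mathcal S_\ell}\|\mathbf x-\mathbf y_\ell\|^2 .
$$

The task is to minimize the cost, and $v^*_{\mathrm{KRC}}$ denotes the minimum.

The following lemma is all that we need to know about centroids.

**Lemma 1 (Tight Budget).** *Suppose the $n$ observations are distinct. In any solution of cost at most $2(n-k)$, every centroid is an observation, and every observation is within squared distance $2$ of its centroid.*

Lemma 1 turns clustering at this budget into a covering problem on the observations. Applying it to the construction of Section 1.1 gives the main result.

**Theorem 1 (NP-Hardness of KRC).** *KRC is NP-hard. More precisely, deciding whether $v^*_{\mathrm{KRC}}\le 2(n-k)$ is NP-complete, even when the observations are distinct and each arises from $[1\ 2\ \cdots\ m]$ by at most two swaps of adjacent entries.*

**Remark 1 (Other Distances).** The proof uses two properties of the distance, both with $c=2$. Different vectors are at distance at least $c$, and the encodings of sets $A$ and $B$ are at distance exactly $c|A\triangle B|$. With budget $c(n-k)$, it therefore also applies to Spearman's footrule ($c=2$) and Kendall's tau ($c=1$). Encoding sets by their indicator vectors gives the NP-hardness of HCP ($c=1$).

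**Remark 2 (Number of Clusters).** As in the theorem of Fattahi et al., $k$ is not fixed. Their reduction preserves $k$, so combining it with Feige (2014) gives hardness for $k=2$. That further statement is not part of their theorem, and our reduction does not yield it.

## 4. Single-Cluster KRC: Closed-Form Solution

The next statement is Theorem 2 of Fattahi et al. (2025). Although the hardness proof no longer depends on it, it remains the centroid update in their algorithm. It is a case of the rearrangement inequality (Hardy et al. 1952, Chapter X), and Appendix A.3 gives the usual partial-summation argument in full.

**Theorem 2 (Optimal Centroid).** *Let $\bar{\mathbf x}$ be the mean of $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X_m$. Let $\mathbf y^*\in\mathcal X_m$ rank the coordinates of $\bar{\mathbf x}$ from smallest to largest, with ties broken arbitrarily. Then $\mathbf y^*$ minimizes $\sum_i\|\mathbf x_i-\mathbf y\|^2$ over $\mathbf y\in\mathcal X_m$, and it can be computed with $O(nm)$ operations.*

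## 5. Conclusion and Future Work

The NP-hardness of KRC follows from Vertex Cover and the fact that different rankings are at squared distance at least $2$. It is already hard to decide whether the resulting lower bound is attained.

For fixed $k$ and distinct observations, Lemma 1 shows that this particular question can be answered in polynomial time by trying every set of $k$ observations as centroids. An equally short hardness proof for two clusters would therefore need a different idea.

## Appendix A. Technical Lemmas and Proofs

### A.1. Proof of Lemma 1

Two different ranking vectors differ in at least two coordinates, so an observation that is not a centroid costs at least $2$. There are at least $n-k$ such observations. The budget $2(n-k)$ thus forces exactly $n-k$ of them, each costing exactly $2$. The other $k$ observations are then precisely the $k$ centroids, and they cost $0$. $\square$

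### A.2. Proof of Theorem 1

We use one published result.

**Theorem 3 (NP-Completeness of Vertex Cover; Karp 1972).** *Given a graph $G=(V,E)$ and an integer $0\le t\le|V|$, it is NP-complete to decide whether some set of at most $t$ vertices meets every edge.*

*Proof of Theorem 1.* The decision problem is in NP because a solution serves as a certificate. For hardness, let $(G,t)$ be an instance of Vertex Cover. Adding an isolated vertex does not change the answer, so assume that $V=\{1,\dots,p\}$ contains an isolated vertex $w$.

For $A\subseteq V$, obtain $\mathbf x_A\in\mathcal X_{2p}$ from $[1\ 2\ \cdots\ 2p]$ by swapping the entries $2u-1$ and $2u$ for each $u\in A$. Then

$$
\|\mathbf x_A-\mathbf x_B\|^2=2\,|A\triangle B|. \tag{1}
$$

Take as observations the $n=1+|V|+|E|$ distinct vectors $\mathbf x_A$ for which $A$ is the empty set, a single vertex, or an edge. Set $k=t+1$. This instance is built in polynomial time and has the form stated in the theorem. We show that $G$ has a vertex cover of size at most $t$ if and only if $v^*_{\mathrm{KRC}}\le 2(n-k)$.

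*From a cover to a clustering.* Enlarge the cover to a set $C$ of exactly $t$ vertices. Choose the $k$ observations $\mathbf x_\varnothing$ and $\mathbf x_{\{u\}}$, $u\in C$, as centroids. By (1), every other vertex is at squared distance $2$ from $\mathbf x_\varnothing$, and every edge is at squared distance $2$ from an endpoint in $C$. Assigning each observation to a nearest centroid therefore costs $2(n-k)$.

*From a clustering to a cover.* Consider a solution of cost at most $2(n-k)$. By Lemma 1, its centroids are observations $\mathbf x_{A_0},\dots,\mathbf x_{A_t}$. By Lemma 1 and (1), an observation $\mathbf x_B$ assigned to $\mathbf x_{A_\ell}$ satisfies $|B\triangle A_\ell|\le1$.

Number the centroids so that $\mathbf x_{\{w\}}$ is assigned to $\mathbf x_{A_0}$. Since $w$ lies in no edge, $A_0$ is $\varnothing$ or $\{w\}$. Since no $A_\ell$ has more than two elements, the set assigned to an edge $\{u,v\}$ is $\{u\}$, $\{v\}$, or $\{u,v\}$, and so it is one of $A_1,\dots,A_t$. Picking one vertex from each nonempty set among $A_1,\dots,A_t$ therefore gives a vertex cover of size at most $t$. $\square$

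### A.3. Proof of Theorem 2

Every ranking vector has squared norm $q=1^2+\dots+m^2$. Hence, for $\mathbf y\in\mathcal X_m$,

$$
\sum_{i=1}^n\|\mathbf x_i-\mathbf y\|^2
=2nq-2n\langle\bar{\mathbf x},\mathbf y\rangle
=2nq-2n\sum_{r=1}^{m}\ \sum_{j:\,y_j\ge r}\bar x_j .
$$

The inner sum has $m-r+1$ terms, so it is at most the sum of the $m-r+1$ largest coordinates of $\bar{\mathbf x}$. The vector $\mathbf y^*$ attains this bound for every $r$, however ties are broken, and is therefore optimal. Finally, the coordinates of $n\bar{\mathbf x}$ are integers between $1$ and $nm$, so computing them and applying counting sort takes $O(nm)$ operations. $\square$
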